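# The Price of a Saved Circuit: Sharp Circuit–Shot Trade-offs for Cached Quantum Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter-shift rule estimates the gradient of a circuit with $p$ Pauli rotations to accuracy $\epsilon$ using $2p$ distinct circuits and about $p^2/\epsilon^2$ shots. One-sided estimators with a cached center point use fewer circuits but are biased. We determine what this saving costs in shots. With $2p-k$ circuits and the center value known exactly, the optimal shot count is $\Theta(p^2/\epsilon^2+k^3/\epsilon^4)$, both for fixed circuits with arbitrary post-processing and for randomized linear estimators. For the latter it is asymptotic to $k^3/(4\epsilon^4)$ when $k\ge1$. Every adaptive randomized algorithm needs $\Omega(k^3/(p\epsilon^4))$ shots, and random directions attain this order on 1-smooth landscapes for $1\le k<p$ and small $\epsilon$. Saving even one circuit therefore raises the exponent of $1/\epsilon$ from two to four. At almost every parameter point, no cache of fewer than $2^{p-1}$ exact values prevents this. The proofs rest on a sharp inequality between the bias and the noise amplification of an arbitrary set of sample points.

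## 1 Introduction

A Variational Quantum Algorithm (VQA) tunes the parameters $\theta\in\mathbb R^p$ of a circuit $U(\theta)$ to minimize

$$f(\theta)=\langle0|U^\dagger(\theta)\,H\,U(\theta)|0\rangle. \tag{1}$$

On hardware, a gradient of $f$ has two costs: the number of distinct circuits that must be loaded, and the total number of measurement shots. The Parameter-Shift Rule (PSR) [1, 2] is unbiased, uses $2p$ circuits, and reaches root-mean-square error $\epsilon$ with about $p^2/\epsilon^2$ shots.

Nguyen, Mukherjee and Phan [3] propose accepting bias in exchange for fewer circuits. Their Cached Recycled Variance-Reduced Gradient (CRVG) uses one-sided differences and stores center-point values in classical memory, which removes one circuit in four from its inner loop. They call this a *bias-throughput trade-off*. Their convergence analysis treats evaluations as exact, so the bias can be reduced for free by shrinking the shift. With finitely many shots, a smaller shift amplifies the noise. This leads to our question:

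> *If we use $k$ fewer circuits than PSR, and may recycle cached values, how many shots does a gradient cost?*

The circuits may be placed in any directions and at widely different scales. One might therefore expect intermediate rates between the $\epsilon^{-4}$ of forward differences and the $\epsilon^{-2}$ of PSR, such as the $\epsilon^{-3}$ of central differences. We show that none is available below $2p$ circuits.

**The Key Insight: A Rank Obstruction Between Bias and Noise.** The argument has three parts.

1. A linear estimator has a response to gradients, a response to curvature, and a total weight that controls its noise.
2. After tensoring with anticommuting matrices, these quantities control the blocks of one matrix of order $2pD$, where $D=2^p$. Each circuit adds at most $D$ to its rank.
3. With $2p-k$ circuits, the kernel has dimension at least $kD$. This forces the product of curvature response and total weight to be of order at least $k^{3/2}$.

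### 1.1 Contributions

1. **The exchange rate.** With the center cached, the optimal shot count is $\Theta(p^2/\epsilon^2+k^3/\epsilon^4)$, uniformly in $p$, $k$ and small $\epsilon$. This holds for randomized linear estimators, where we also find the exact leading constant, and for fixed circuits with arbitrary post-processing (Theorems 1–4).
2. **A threshold for all algorithms.** Adaptivity, randomization and nonlinear processing cannot avoid the exponent four once $k\ge1$ (Theorem 3).
3. **The limits of caching.** For any cache of fewer than $2^{p-1}$ exact values, the exponent remains four at almost every point. At most points, a cache of size $o(2^p/p)$ does not even change the leading constant for linear estimators (Lemma 1 and Theorems 2–3).
4. **The value of random directions.** On 1-smooth landscapes, randomizing the circuits lowers the optimal coefficient of $\epsilon^{-4}$ from $\Theta(k^3)$ to $\Theta(k^3/p)$.

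One case remains open. For unrestricted algorithms without a smoothness bound, we determine the exponent, but the coefficient only up to a factor of order $p$.

### 1.2 Related Work

**Shift Rules.** Wierichs et al. [4] count circuits and shots separately, and Theis [5] optimizes the shot cost of unbiased rules for a given partial derivative. Mari et al. [6] compare the errors of specific finite-difference and shift estimators. Closest to our question, Hubregtsen et al. [7] rule out exact single-component rules with one shifted circuit per parameter. We allow bias and simultaneous shifts, and quantify the cost at every circuit budget.

**Shot Lower Bounds.** Harrow and Napp [8] prove black-box lower bounds for variational optimization. Coyle et al. [9] give a Cramér–Rao bound for unbiased gradient estimation in a locally linearized model. Li et al. [10] derive a shot cost quadratic in the dimension for unbiased gradient extraction. Our term $p^2/\epsilon^2$ is this familiar cost. The new term is the one depending on $k$.

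**Noisy Finite Differences.** Berahas et al. [11] compare the standard gradient approximations. Lam et al. [12] prove minimax bounds in terms of the total number of noisy evaluations. Lengyel et al. [13] optimize a simplex of $p+1$ points using curvature information. We know of no earlier lower bound that trades the number of distinct points against the number of samples for arbitrary designs.

**Tensor Rank.** Exact rules are a matter of tensor rank, since derivatives are tangent vectors to a Segre–Veronese variety. Ballico and Bernardi [14] computed the ranks of such vectors, so we do not claim as new that exact rules need $2p$ circuits. Approximating a tensor below its rank is known to force diverging coefficients [15], and Lemma 2 gives the sharp rate of divergence in our setting. Its proof adapts the block-matrix method of Strassen [16] and the Koszul flattenings of Landsberg and Ottaviani [17], tracking singular values as well as rank.

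## 2 Problem Setup and Background

### 2.1 Estimation Problem

As in [3], the circuit has the form

$$U(\theta)=\prod_{j=1}^pW_j\,e^{-i\theta_jP_j/2},$$

with fixed unitaries $W_j$ and Pauli strings $P_j$. We normalize $\|H\|\le1$. One *shot* at a point $\vartheta$ measures $H$ in the state $U(\vartheta)|0\rangle$ and returns the eigenvalue. We write $\bar f(\vartheta)$ for the average of the shots taken at $\vartheta$.

Let $\mathcal F$ be the class of all such instances, on any number of qubits. Let $\mathcal F_1\subset\mathcal F$ consist of those with $\|\nabla^2f\|\le1$ everywhere. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Singular values are ordered as $s_1\ge s_2\ge\cdots$.

### 2.2 Circuit and Shot Budgets

Fix a target $\theta$, a finite *cache* $\mathcal C\subset\mathbb R^p$, and an integer $0\le k\le p$. An algorithm treats the instance as a black box and receives the exact values of $f$ on $\mathcal C\cup\{\theta\}$ for free. On every run it takes at most $N$ shots at no more than

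$$r=2p-k$$

distinct points, which we call *circuits*. It is *$\epsilon$-accurate* on a class if its output $\hat g$ satisfies $\mathbb E\|\hat g-\nabla f(\theta)\|^2\le\epsilon^2$ for every instance in that class.

We distinguish three kinds of algorithm.

- A **general** algorithm may be adaptive, randomized and nonlinear.
- A **fixed** algorithm has deterministic points $\vartheta_i$ and shot counts $n_i$. Its post-processing is arbitrary.
- A **linear** algorithm draws its points, shot counts and vector weights in advance, from any distribution, and returns

$$\hat g=\sum_{i=1}^rw_i\bar f(\vartheta_i)+\sum_{z\in\mathcal C\cup\{\theta\}}w_zf(z). \tag{2}$$

PSR, finite differences, mini-batches of simultaneous perturbations, and the anchor estimator of CRVG are all linear.

### 2.3 Measuring the Cache

Define the real product vector

$$|\vartheta\rangle=\bigotimes_{j=1}^p\Big(\cos\tfrac{\vartheta_j}2|0\rangle+\sin\tfrac{\vartheta_j}2|1\rangle\Big),$$

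and let $|\vartheta_{-j}\rangle$ omit the $j$th factor. Let $d_j$ be the distance from $|\theta_{-j}\rangle$ to $\operatorname{span}\{|z_{-j}\rangle:z\in\mathcal C\}$. The cache enters our bounds only through

$$\kappa=1+\Big(\sum_{j=1}^p(d_j^{-2}-1)\Big)^{1/2}.$$

If only the center is known, so that $\mathcal C=\emptyset$, then $\kappa=1$. For one cached reference point, $\kappa$ is finite whenever that point differs from $\theta$ in at least two coordinates modulo $2\pi$.

## 3 The Cached Estimators

### 3.1 The 1-Sided Estimator with a Cached Center

Along a coordinate line, $f$ is a constant plus a sinusoid of frequency one. Hence

$$f(\theta+\nu e_j)=\cos^2\tfrac\nu2\,f(\theta)+\sin\nu\,\partial_jf(\theta)+\sin^2\tfrac\nu2\,f(\theta+\pi e_j).$$

With $\tau=\tan(\nu/2)$, this becomes

$$\frac{(1+\tau^2)f(\theta+\nu e_j)-f(\theta)}{2\tau}=\partial_jf(\theta)+\frac\tau2f(\theta+\pi e_j). \tag{3}$$

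The left side needs one new circuit and has bias at most $\tau/2$.

### 3.2 Variant 1: Coordinate Directions

The first variant applies (3) to $k$ coordinates and PSR to the rest. It is both fixed and linear.

**Algorithm 1.**

1. If $k\ge1$, set $\tau=\epsilon\sqrt{2/k}$ and $\nu=2\arctan\tau$.
2. For $j\le k$, use $\hat g_j=[(1+\tau^2)\bar f(\theta+\nu e_j)-f(\theta)]/(2\tau)$.
3. For $j>k$, use $\hat g_j=[\bar f(\theta+\frac\pi2e_j)-\bar f(\theta-\frac\pi2e_j)]/2$.
4. With $w_i$ as in (2) and $\Lambda=\sum_{i=1}^r\|w_i\|$, give circuit $i$ a total of $\lceil2\Lambda\|w_i\|/\epsilon^2\rceil$ shots.

### 3.3 Variant 2: Random Directions

On a smooth landscape, the curvature is nearly the same along most directions. One two-sided pair can therefore correct all the one-sided differences. Let $1\le k\le p-1$.

**Algorithm 2.**

1. Draw a uniformly random orthonormal basis $u_1,\dots,u_p$. Set $h=\epsilon^{2/3}$ and $\nu^2=(p-1)\epsilon^2/(3k)$.
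2. For $j>k$, take $\lceil\epsilon^{-7/2}\rceil$ shots at each of $\theta\pm hu_j$. Set $a_j=[\bar f(\theta+hu_j)-\bar f(\theta-hu_j)]/(2h)$.
3. Set $\hat c=[\bar f(\theta+hu_p)+\bar f(\theta-hu_p)-2f(\theta)]/h^2$.
4. For $j\le k$, take $\lceil3k/(\nu^2\epsilon^2)\rceil$ shots at $\theta+\nu u_j$. Set $a_j=[\bar f(\theta+\nu u_j)-f(\theta)]/\nu-\nu\hat c/2$.
5. Return $\hat g=\sum_ja_ju_j$.

## 4 Optimality Analysis

Throughout, $c$ denotes a positive absolute constant.

### 4.1 Assumptions

**Assumption 1 (Nondegenerate Cache).** $\kappa<\infty$.

*Justification.* The assumption holds generically unless the cache is exponentially large.

**Lemma 1 (Typical Targets).** *If $|\mathcal C|<2^{p-1}$, then $\kappa<\infty$ for almost every $\theta$. For any $\mathcal C$, any $0<\delta\le1$ and $\theta$ uniform on $[0,2\pi)^p$,*

$$\Pr(\kappa>1+\delta)\le p\,|\mathcal C|\,2^{2-p}/\delta^2.$$

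**Proof.** See Appendix B.1.

### 4.2 The Bias–Noise Inequality

**Lemma 2 (Bias–Noise Inequality).** *For $i=1,\dots,r$, let $\alpha_i\in\mathbb R$ and $w_i,x_i,y_i\in\mathbb R^p$ satisfy $|\alpha_i|\|y_i\|\le\kappa\|x_i\|$. Put*

$$M=\sum_i\alpha_iw_iy_i^\top,\qquad S=\sum_i|\alpha_i|\|w_i\|,\qquad\beta=\Big\|\sum_iw_i\otimes y_i\otimes x_i\Big\|_F.$$

*Then, for every integer $q$ with $r/2<q\le p$,*

$$\kappa\,S\,\beta\ \ge\ s_q(M)^2\,(2q-r)^{3/2}.$$

**Proof.** See Appendix B.2.

The lemma also applies to classical finite differences. Take $\alpha_i=1$ and $y_i=x_i$. Any formula $\sum_iw_i[f(x_i)-f(0)]$ on $2p-k$ points that returns the gradient of every linear function satisfies

$$\Big(\sum_i\|w_i\|\Big)\,\Big\|\sum_iw_i\otimes x_i\otimes x_i\Big\|_F\ \ge\ k^{3/2}.$$

The first factor measures noise amplification, and the second measures bias on quadratics. The constant is sharp: use $k$ forward differences with a common step tending to zero, and $p-k$ fixed central differences.

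### 4.3 Upper Bounds

**Theorem 1 (Shot Cost of the Two Variants).** *Both algorithms use $2p-k$ circuits and no cached value other than $f(\theta)$.*

*(a) For $\epsilon\le1/2$, Algorithm 1 is $\epsilon$-accurate on $\mathcal F$ with*

$$N\le\Big(\frac{\sqrt2\,p}{\epsilon}+\frac{k^{3/2}}{2\epsilon^2}\Big)^2+2p.$$

*(b) There is $\epsilon_0(p)>0$ such that, for $1\le k\le p-1$ and $\epsilon\le\epsilon_0(p)$, Algorithm 2 is $\epsilon$-accurate on $\mathcal F_1$ with $N\le20k^3/(p\epsilon^4)$.*

**Proof.** See Appendix A.

### 4.4 Lower Bounds

**Theorem 2 (Linear Algorithms).** *Under Assumption 1, let $\epsilon<1/(4\kappa)$. Every linear algorithm that is $\epsilon$-accurate on $\mathcal F$, or even on its three-qubit instances, has*

$$N\ \ge\ \frac{(1-4\kappa\epsilon)^4}{\kappa^{10}}\max\Big\{\frac{p^2}{\epsilon^2},\ \frac{k^3}{4\epsilon^4}\Big\}.$$

**Proof.** See Appendix C.

**Theorem 3 (General Algorithms).** *Under Assumption 1, let $\epsilon\le10^{-3}/\kappa$. Every algorithm that is $\epsilon$-accurate on $\mathcal F_1$ has*

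$$N\ \ge\ \frac c{\kappa^4}\Big(\frac{p^2}{\epsilon^2}+\frac{k^3}{p\,\epsilon^4}\Big).$$

**Proof.** See Appendix D.

**Theorem 4 (Fixed Algorithms).** *Let $\mathcal C=\emptyset$ and $\epsilon\le10^{-3}$. Every fixed algorithm that is $\epsilon$-accurate on $\mathcal F_1$ has $N\ge c\,k^3/\epsilon^4$.*

**Proof.** See Appendix E.

### 4.5 Complexity Comparison

Let $\mathcal C=\emptyset$. For all $0\le k\le p$ and $\epsilon\le10^{-3}$, the theorems give the optimal shot count on $\mathcal F$ for both fixed and linear algorithms:

$$N=\Theta\Big(\frac{p^2}{\epsilon^2}+\frac{k^3}{\epsilon^4}\Big).$$

These algorithms can therefore save $k$ circuits at a constant-factor cost in shots exactly when $k=\mathcal O((p\epsilon)^{2/3})$. For a linear algorithm, saving a quarter of the $2p$ circuits multiplies the optimal shot count by $(1+o(1))\,p/(32\epsilon^2)$ as $\epsilon\to0$.

**Table 1.** Optimal coefficient of $\epsilon^{-4}$ as $\epsilon\to0$, for $1\le k\le p-1$ and $\mathcal C=\emptyset$.

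| Algorithms | All landscapes $\mathcal F$ | 1-smooth landscapes $\mathcal F_1$ |
|---|---|---|
| Fixed | $\Theta(k^3)$ | $\Theta(k^3)$ |
| Linear | exactly $k^3/4$ | $\Theta(k^3/p)$ |
| General | between $c\,k^3/p$ and $k^3/4$ | $\Theta(k^3/p)$ |

### 4.6 What Caching Can and Cannot Do

- **It cannot change the exponent at a generic point unless it is exponentially large.** This follows from Lemma 1 and Theorem 3. An exponential cache does suffice. A grid of $3^{p-1}$ values determines $f$ on the hyperplane $\vartheta_1=0$. If $\theta_1\notin2\pi\mathbb Z$, one new circuit then gives an unbiased estimate of $\partial_1f(\theta)$.
- **A nearby anchor can improve the constant.** Suppose the values $f(\theta_0+\pi e_j)$ are cached. Subtracting $\frac\tau2f(\theta_0+\pi e_j)$ from (3) leaves a bias of at most $\frac\tau2\|\theta-\theta_0\|_1$. Retuning $\tau$ multiplies the leading coefficient in Theorem 1(a) by $\|\theta-\theta_0\|_1^2$. Some dependence on the cache geometry is therefore necessary.
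- **The bounds concern one gradient.** They are not lower bounds for a whole training run, because an optimizer may make progress without ever holding an accurate gradient. They also assume black-box access, and known circuit structure can reduce both costs.

## 5 Conclusion

The bias-throughput trade-off has a definite price. For fixed or linear algorithms with a cached center, saving $k$ of the $2p$ parameter-shift circuits requires order $k^3/\epsilon^4$ shots. A simple mixture of one-sided and parameter-shift coordinates is optimal, and among linear algorithms it attains the exact leading constant. On smooth landscapes, random directions reduce the price by a factor of order $p$, and no algorithm does better. Neither adaptivity nor a subexponential cache restores the rate $\epsilon^{-2}$ at a generic point. It remains open whether general algorithms can beat the order $k^3$ on all of $\mathcal F$.

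# Appendix

## A Derivation of the Upper Bounds

**Proof of Theorem 1(a).** By (3), the squared bias is at most $k\tau^2/4\le\epsilon^2/2$. A shot has variance at most one, so the total variance is at most $\sum_i\|w_i\|^2/n_i\le\epsilon^2/2$.

The shot count is at most $2\Lambda^2/\epsilon^2+2p$. For $k=0$ we have $\Lambda=p$. Otherwise $\tau\le1$, and

$$\Lambda=p-k+\frac{k(1+\tau^2)}{2\tau}\le p+\frac{k^{3/2}}{2\sqrt2\,\epsilon}.$$

Substitution gives the claim. ∎

**Proof of Theorem 1(b).** Iterating PSR shows that every partial derivative of $f$, of every order, is bounded by one. The following estimates are therefore uniform over $\mathcal F_1$ as $\epsilon\to0$ with $p$ fixed. Write $Q=\nabla^2f(\theta)$.

For $j>k$, the mean squared error of $a_j$ as an estimate of $u_j\cdot\nabla f(\theta)$ is $\mathcal O(h^4+\epsilon^{7/2}/h^2)=o(\epsilon^2)$. The mean squared error of $\hat c$ as an estimate of $u_p^\top Qu_p$ is $\mathcal O(h^2+\epsilon^{7/2}/h^4)=o(1)$.

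For $j\le k$, the error of $a_j$ has three parts. The first is conditionally centered noise of variance at most $\epsilon^2/(3k)$. The second is a remainder that is $o(\epsilon)$ in $L^2$. The third is

$$\tfrac\nu2\big(u_j^\top Qu_j-u_p^\top Qu_p\big)=\nu\,v_+^\top Qv_-,\qquad v_\pm=(u_j\pm u_p)/\sqrt2.$$

Given $v_+$, the vector $v_-$ is uniform on the unit sphere of $v_+^\perp$. Hence $\mathbb E(v_+^\top Qv_-)^2\le1/(p-1)$.

The total mean squared error is thus at most $2\epsilon^2/3+o(\epsilon^2)$. The shot count is $9k^3/((p-1)\epsilon^4)+\mathcal O(\epsilon^{-7/2})$, and $9/(p-1)\le18/p$. ∎

## B Technical Proofs

### B.1 Proof of Lemma 1

For uniform $\theta$ we have $\mathbb E|\theta_{-j}\rangle\langle\theta_{-j}|=2^{1-p}I$. The number $1-d_j^2$ is the squared length of the projection of $|\theta_{-j}\rangle$ onto a space of dimension at most $|\mathcal C|$. Thus $\mathbb E(1-d_j^2)\le|\mathcal C|2^{1-p}$.

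If $|\mathcal C|<2^{p-1}$, then $d_j^2$ is a trigonometric polynomial with positive mean, so its zero set has measure zero.

If $\sum_j(1-d_j^2)\le\delta^2/2$, then every $d_j^2\ge1/2$, and so $\kappa\le1+\delta$. Markov's inequality gives the second claim. ∎

### B.2 Proof of Lemma 2

Let $D=2^p$ and $\Gamma_l=Z^{\otimes(l-1)}\otimes X\otimes I^{\otimes(p-l)}$. These real symmetric matrices anticommute. With $\Gamma(x)=\sum_lx_l\Gamma_l$, they satisfy

$$\Gamma(x)^2=\|x\|^2I,\qquad\operatorname{tr}(\Gamma_l\Gamma_{l'})=D\,\delta_{ll'}. \tag{4}$$

**Step 1: Reductions.** Assume $s:=s_q(M)>0$. Project the $w_i$ and the $y_i$ onto the top $q$ left and right singular subspaces of $M$, respectively. This preserves the hypothesis and increases neither $S$ nor $\beta$. We may thus take $w_i,y_i\in\mathbb R^q$ and $\|M^{-1}\|=1/s$.

A term with $x_i=0$ has $\alpha_iy_i=0$. It contributes to neither $M$ nor $\beta$, so we discard it.

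**Step 2: A matrix of low rank.** Put $\mathbf M=M\otimes I_D$. Then

$$\sum_i\begin{pmatrix}\alpha_iw_i\otimes I\\ w_i\otimes\Gamma(x_i)\end{pmatrix}\begin{pmatrix}\alpha_iy_i^\top\otimes\Gamma(x_i)^{-1}&\ y_i^\top\otimes I\end{pmatrix}=\begin{pmatrix}A&\mathbf M\\\mathbf M&B\end{pmatrix},$$

where

$$A=\sum_i\alpha_i^2\,w_iy_i^\top\otimes\Gamma(x_i)^{-1},\qquad B=\sum_iw_iy_i^\top\otimes\Gamma(x_i).$$

By (4), the trace norm of $A$ and the Frobenius norm of $B$ satisfy

$$\|A\|_{\rm tr}\le D\sum_i\frac{\alpha_i^2\|w_i\|\|y_i\|}{\|x_i\|}\le D\kappa S,\qquad\|B\|_F^2=D\beta^2.$$

**Step 3: The kernel.** Each summand of the block matrix has rank at most $D$. Its kernel therefore has dimension at least $m=(2q-r)D$. A kernel vector $(a,b)$ satisfies $b=-\mathbf M^{-1}Aa$ and

$$a=\mathbf M^{-1}B\,\mathbf M^{-1}A\,a.$$

So $\mathbf M^{-1}B\mathbf M^{-1}A$ acts as the identity on a subspace of dimension at least $m$. Its first $m$ singular values are at least one.

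**Step 4: Singular values.** Horn's inequality [18] states that $\prod_{i\le m}s_i(XY)\le\prod_{i\le m}s_i(X)s_i(Y)$. Together with the arithmetic–geometric mean inequality, it gives

$$s^2\le\Big(\prod_{i\le m}s_i(B)\,s_i(A)\Big)^{1/m}\le\frac{\|B\|_F}{\sqrt m}\cdot\frac{\|A\|_{\rm tr}}m\le\frac{\kappa S\beta}{(2q-r)^{3/2}}.$$

This is the claim. ∎

### B.3 Hard Instances

From now on $\theta=0$. A translation can be absorbed into the $W_j$, and it acts orthogonally on product vectors, so it preserves both classes and $\kappa$.

The coordinates of $|\vartheta\rangle$ are the functions

$$\chi_J(\vartheta)=\prod_{j\in J}\sin\tfrac{\vartheta_j}2\prod_{j\notin J}\cos\tfrac{\vartheta_j}2,\qquad J\subseteq\{1,\dots,p\}.$$

Write $\alpha=\chi_\emptyset$ and $\xi=(\chi_{\{1\}},\dots,\chi_{\{p\}})$, so that $\alpha^2+\|\xi\|^2\le1$. For $\Delta\in\{\pm1\}^p$, write $\mathsf S_\Delta=\sin(\Delta\cdot\vartheta/2)$ and $\mathsf C_\Delta=\cos(\Delta\cdot\vartheta/2)$.

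**Lemma 3 (Realizability).** *The following functions are objectives of instances whose shots take the values $\pm1$.*

*(a) The function $\langle\vartheta|O|\vartheta\rangle$, for any real matrix $O$ with $\|O\|\le1/2$. The instance lies in $\mathcal F_1$.*

*(b) The products $\mathsf S_\Delta\mathsf S_{\Delta'}$, $\mathsf S_\Delta\mathsf C_{\Delta'}$ and $\mathsf C_\Delta\mathsf C_{\Delta'}$, and the zero function. These instances use three qubits.*

*Proof.* Any observable $O$ of norm at most one can be replaced by $H=O\otimes Z+\sqrt{I-O^2}\otimes X$, with an extra qubit in state $|0\rangle$. The mean is unchanged and $H^2=I$.

For (a), symmetrize $O$ and apply one $Y$-rotation to each of $p$ qubits. Along a unit direction $u$, the state $\psi=|\vartheta\rangle$ has

$$\|\psi'\|^2=\tfrac14,\qquad\|\psi''\|^2=\tfrac1{16}+\tfrac14\sum_{j<l}u_j^2u_l^2\le\tfrac14.$$

Hence $|f''|\le\|O\|(2\|\psi'\|^2+2\|\psi''\|)\le3/4$.

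For (b), put $a=(\Delta+\Delta')\cdot\vartheta/2$ and $b=(\Delta-\Delta')\cdot\vartheta/2$. Each parameter occurs in exactly one of these sums, with coefficient $\pm1$. We can therefore rotate one qubit by $a$ and another by $b$, using conjugation by $Z$ to supply the signs. The three products equal $(\cos b-\cos a)/2$, $(\sin a+\sin b)/2$ and $(\cos a+\cos b)/2$. Each is the mean of a two-qubit observable of norm one. For the zero function take $O=0$. ∎

### B.4 Test Functions That Vanish on the Cache

**Lemma 4 (Test Functions).** *Let $\eta=\kappa-1<\infty$. There is a $p\times2^p$ matrix $K$ with $\|K\|\le\eta$ such that $y(\vartheta)=\xi(\vartheta)+K|\vartheta\rangle$ vanishes on $\mathcal C\cup\{0\}$ and satisfies*

$$\nabla y_j(0)=e_j/2,\qquad|\alpha|\,\|y\|\le\kappa\|\xi\|.$$

*Proof.* Let $h_j$ be the component of $|0_{-j}\rangle$ orthogonal to $\operatorname{span}\{|z_{-j}\rangle:z\in\mathcal C\}$, divided by $d_j^2$. Then

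$$\langle h_j|0_{-j}\rangle=1,\qquad\|h_j\|=d_j^{-1}\le\kappa,\qquad\|h_j-|0_{-j}\rangle\|^2=d_j^{-2}-1.$$

Set $y_j=\sin(\vartheta_j/2)\langle h_j|\vartheta_{-j}\rangle$. This has the stated form with $\|K\|_F=\eta$, and it has the stated zeros and gradient. Finally, $\alpha y_j=\xi_j\cos(\vartheta_j/2)\langle h_j|\vartheta_{-j}\rangle$, so $|\alpha y_j|\le\kappa|\xi_j|$. ∎

For given points and weights in (2), define the error functional

$$\mathcal E(\phi)=\sum_iw_i\phi(\vartheta_i)+\sum_zw_z\phi(z)-\nabla\phi(0).$$

We apply Lemma 2 with $\alpha_i=\alpha(\vartheta_i)$, $x_i=\xi(\vartheta_i)$ and $y_i=y(\vartheta_i)$. Since the test functions vanish on the cache, the weights $w_z$ drop out:

$$\|M-\tfrac12I\|_F^2=\sum_{j=1}^p\|\mathcal E(\alpha y_j)\|^2,\qquad\beta^2=\sum_{j,l=1}^p\|\mathcal E(\xi_ly_j)\|^2. \tag{5}$$

Here the indices $j,l$ refer to component functions, while $i$ always refers to a circuit. As before, $\Lambda=\sum_i\|w_i\|$, so $S\le\Lambda$.

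## C Technical Proof of Theorem 2

In this section $\mathbb E$ averages over the algorithm's random choice of rule. On an instance with outcomes $\pm1$, accuracy means

$$\mathbb E\Big[\|\mathcal E(f)\|^2+\sum_i\frac{\|w_i\|^2(1-f(\vartheta_i)^2)}{n_i}\Big]\le\epsilon^2. \tag{6}$$

**Step 1: Average over three-qubit instances.** Define

$$\rho^2=\sum_{J,J'}\|\mathcal E(\chi_J\chi_{J'})\|^2,\qquad\rho_1^2=\sum_{|J|,|J'|\text{ odd}}\|\mathcal E(\chi_J\chi_{J'})\|^2.$$

Expanding a product gives

$$\mathsf C_\Delta+\mathrm i\,\mathsf S_\Delta=\sum_J\mathrm i^{|J|}\chi_J\prod_{j\in J}\Delta_j.$$

Let $\Delta,\Delta'$ be independent and uniform. By Parseval's identity, $\rho_1^2$ is the average of $\|\mathcal E(\mathsf S_\Delta\mathsf S_{\Delta'})\|^2$. Likewise, $\rho^2$ is the sum of the four such averages for $\mathsf{SS}$, $\mathsf{SC}$, $\mathsf{CS}$ and $\mathsf{CC}$. Lemma 3(b) and (6) give $\mathbb E\rho^2\le4\epsilon^2$.

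The average of $\mathsf C_\Delta$ is $\alpha$. Since $1-\mathsf S_\Delta^2\mathsf S_{\Delta'}^2\ge\mathsf C_\Delta^2$, the average of the left side is at least $\alpha^2$. Cauchy–Schwarz gives $\sum_i\alpha_i^2\|w_i\|^2/n_i\ge S^2/N$. Averaging (6) over $f=\mathsf S_\Delta\mathsf S_{\Delta'}$, and separately taking $f=0$, we obtain

$$\mathbb E\big[\rho_1^2+S^2/N\big]\le\epsilon^2,\qquad\mathbb E\Lambda^2\le N\epsilon^2. \tag{7}$$

**Step 2: Pass to the test functions.** By (5) and $\|K\|\le\eta$,

$$\|M-\tfrac12I\|_F\le\kappa\rho,\qquad\beta\le\rho_1+\eta\rho.$$

In particular $s_p(M)\ge(\frac12-\kappa\rho)_+$. Jensen's inequality and $\mathbb E\rho\le2\epsilon$ give

$$\mathbb E\,s_p(M)^2\ge\tfrac14(1-4\kappa\epsilon)^2.$$

**Step 3: The quartic term.** Suppose $k\ge1$. From (7) we get $\mathbb E[S\rho_1]\le\sqrt N\epsilon^2/2$. Cauchy–Schwarz gives $\mathbb E[S\rho]\le2\sqrt N\epsilon^2$. Lemma 2 with $q=p$ now yields

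$$\tfrac14(1-4\kappa\epsilon)^2k^{3/2}\le\kappa\,\mathbb E[S\beta]\le\tfrac\kappa2(1+4\eta)\sqrt N\epsilon^2\le\tfrac12\kappa^5\sqrt N\epsilon^2.$$

Squaring gives the second term of the maximum.

**Step 4: The quadratic term.** We have $|\alpha|\|y\|\le\frac12+\eta\le\kappa^2/2$. Therefore

$$p\big(\tfrac12-\kappa\rho\big)\le\operatorname{tr}M\le\tfrac12\kappa^2\Lambda.$$

Taking expectations and using (7) gives $N\ge(1-4\kappa\epsilon)^2p^2/(\kappa^4\epsilon^2)$. This implies the first term. ∎

## D Technical Proof of Theorem 3

### D.1 Reduction to a Linear Rule

Averaging the Fisher information over an adaptive algorithm's runs would lose the constraint on the number of circuits. We instead bound the posterior separately for each transcript. The Gaussian comparison below is an elementary relative of Hargé's correlation inequality [19].

**Lemma 5 (Reduction to a Linear Rule).** *Let $\phi=(\phi_1,\dots,\phi_m)$ be trigonometric polynomials vanishing on $\mathcal C\cup\{0\}$, and let $\zeta\sim\mathcal N(0,I_m)$. Suppose that $f_\zeta=\zeta\cdot\phi$ has the form in Lemma 3(a) with probability at least $0.9$. Define $G$ by $\nabla f_\zeta(0)=G\zeta$.*

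*Any algorithm that is $\epsilon$-accurate on $\mathcal F_1$ has a run whose points and shot counts satisfy*

$$R:=\operatorname{tr}(GV^{-1}G^\top)<25\epsilon^2,\qquad V:=I+4\sum_in_i\,\phi(\vartheta_i)\phi(\vartheta_i)^\top.$$

*Moreover, there are weights on these points for which*

$$R=\sum_a\|\mathcal E(\phi_a)\|^2+\sum_i\frac{\|w_i\|^2}{4n_i}. \tag{8}$$

*Proof.* **Step 1: Extend the measurement model.** Define

$$\omega(u)=\begin{cases}\frac14e^{1+2u},&u\le-\frac12,\\ \frac{1+u}2,&|u|\le\frac12,\\ 1-\frac14e^{1-2u},&u\ge\frac12.\end{cases}$$

Then $\omega(u)+\omega(-u)=1$. The function $\log\omega$ is $C^1$, and its second derivative is at least $-4$ on each piece. Hence $\log\omega(u)+2u^2$ is convex.

Run the algorithm with all cached values equal to zero, and with outcomes $\pm1$ drawn with probabilities $\omega(\pm f_\zeta(\vartheta))$. Whenever $f_\zeta$ has the form in Lemma 3(a), this is the true measurement law. By Markov's inequality,

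$$\Pr(\|\hat g-G\zeta\|\le2\epsilon)\ge0.9\cdot0.75>2/3. \tag{9}$$

**Step 2: Bound the posterior.** Condition on the algorithm's random seed and on all outcomes $Y_t$. This fixes the queried points $\vartheta^{(t)}$, the matrix $V$ and the output $\hat g$. The posterior density is

$$\pi(\zeta)\propto e^{-\|\zeta\|^2/2}\prod_t\omega\big(Y_tf_\zeta(\vartheta^{(t)})\big),$$

so $\log\pi(\zeta)+\frac12\zeta^\top V\zeta$ is convex.

Choose $\zeta_0$ so that $G\zeta_0$ is the projection of $\hat g$ onto the range of $G$. Let $\gamma_V$ denote the density of $\mathcal N(0,V^{-1})$. Then $\pi(\zeta_0+h)=\Psi(h)\gamma_V(h)$, where $\Psi$ is log-convex and hence convex.

Put $V'=V+G^\top G/(4\epsilon^2)$. A vector with density $\gamma_V$ is distributed as one with density $\gamma_{V'}$ plus an independent centered Gaussian. Jensen's inequality gives $\int\Psi\gamma_{V'}\le\int\Psi\gamma_V=1$. Consequently,

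$$\int e^{-\|Gh\|^2/(8\epsilon^2)}\pi(\zeta_0+h)\,dh\le\sqrt{\frac{\det V}{\det V'}}=\det\Big(I+\frac{GV^{-1}G^\top}{4\epsilon^2}\Big)^{-1/2}\le\frac{2\epsilon}{\sqrt R}.$$

On the event in (9) we have $\|Gh\|\le2\epsilon$. Its posterior probability is therefore at most $2\sqrt e\,\epsilon/\sqrt R$. If every run had $R\ge25\epsilon^2$, this would always be below $2/3$, contradicting (9).

**Step 3: Choose the weights.** Take $w_i=4n_iGV^{-1}\phi(\vartheta_i)$. Then $\sum_iw_i\phi(\vartheta_i)^\top-G=-GV^{-1}$. The two sums in (8) equal $\operatorname{tr}(GV^{-2}G^\top)$ and $\operatorname{tr}(GV^{-1}(V-I)V^{-1}G^\top)$, which add up to $R$. ∎

### D.2 Proof of Theorem 3

**Step 1: Choose the prior.** Put $\sigma=1/(50\kappa\sqrt p)$. Take as features the functions $\sigma\alpha y_j$ and $\sigma\xi_ly_j$, for $1\le j,l\le p$.

Arrange $\zeta$ as a $(p+1)\times p$ Gaussian matrix $\mathbf Z$. Then $f_\zeta=\langle\vartheta|O|\vartheta\rangle$ with $\|O\|\le\sigma\kappa\|\mathbf Z\|$. Gordon's bound [20] gives $\mathbb E\|\mathbf Z\|\le\sqrt{p+1}+\sqrt p\le2.5\sqrt p$. So $\|O\|\le1/2$ with probability at least $0.9$.

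Lemma 5, equation (5) and Cauchy–Schwarz now give a rule on at most $r$ points with

$$\sigma^2\|M-\tfrac12I\|_F^2+\sigma^2\beta^2+\frac{\Lambda^2}{4N}<25\epsilon^2. \tag{10}$$

**Step 2: The quadratic term.** Since $\kappa\epsilon\le10^{-3}$, we have $\|M-\frac12I\|_F\le5\epsilon/\sigma\le\sqrt p/4$. Thus $p/4\le\operatorname{tr}M\le\kappa\Lambda$. By (10),

$$N\ge\frac{p^2}{1600\,\kappa^2\epsilon^2}. \tag{11}$$

**Step 3: The quartic term.** If $\epsilon^2>\sigma^2k/1600$, then $k^3/(\kappa^4p\epsilon^4)$ is at most an absolute constant times $p^2/(\kappa^2\epsilon^2)$. In this case (11) suffices.

Otherwise, (10) gives $\|M-\frac12I\|_F^2\le k/64$. Put $q=p-\lfloor k/4\rfloor$, so that $2q-r\ge k/2$ and $p-q+1>k/4$. Weyl's inequality $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ [18] gives

$$s_q(M)\ge\tfrac12-s_{p-q+1}(M-\tfrac12I)\ge\tfrac12-\sqrt{\frac{k/64}{k/4}}=\tfrac14.$$

By Lemma 2, $\kappa\Lambda\beta\ge(k/2)^{3/2}/16$. The last two terms of (10) sum to at least $\sigma\beta\Lambda/\sqrt N$. Hence

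$$\sqrt N\ge\frac{\sigma\,(k/2)^{3/2}}{400\,\kappa\,\epsilon^2},$$

which gives $N\ge c\,k^3/(\kappa^4p\epsilon^4)$. Combining this with (11) proves the theorem. ∎

## E Technical Proof of Theorem 4

Assume $k\ge1$ and put $d=\lfloor k/8\rfloor+1$. Consider the functions

$$f_{g,Q}=\alpha\,g^\top\xi+\xi^\top Q\,\xi.$$

They vanish at $0$ and have gradient $g/2$ there. Lemma 3(a) realizes them when $\|g\|+\|Q\|\le1/2$. Call $(g,Q)$ *invisible* if $f_{g,Q}$ vanishes at every $\vartheta_i$. We construct an invisible pair with large $\|g\|$ and bounded $\|Q\|$.

**Step 1: Most directions are well measured.** Let

$$F=\sum_in_i\alpha_i^2\,\xi(\vartheta_i)\xi(\vartheta_i)^\top,$$

and let $\lambda$ be its $d$th smallest eigenvalue. Let $v_1,\dots,v_d$ be orthonormal eigenvectors for the $d$ smallest eigenvalues.

Apply Lemma 5 to the features $\alpha\,v_a^\top\xi/\sqrt{40d}$. Its hypothesis holds by Markov's inequality, because the resulting $g$ has $\mathbb E\|g\|^2=1/40$. We get

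$$\frac d{160d+16\lambda}\le R<25\epsilon^2.$$

It follows that $\lambda\ge d/(1000\epsilon^2)$. Moreover, $b^\top Fb\ge\lambda\|b\|^2$ on a subspace $E_0$ of codimension $d-1$.

**Step 2: One invisible pair.** Let $E\subseteq E_0$ have dimension $q\ge p-k/4$, and let $P_E$ be the orthogonal projection onto $E$. We claim that there is an invisible pair with

$$g\in E,\qquad Q=Q^\top=P_EQP_E,\qquad\|Q\|_F\le1,\qquad\|g\|^2\ge\frac{k\lambda}{2N}. \tag{12}$$

Identify $E$ with $\mathbb R^q$, put $x_i=P_E\xi(\vartheta_i)$, and discard indices with $x_i=0$. A pair supported on $E$ is invisible exactly when $\alpha_ig^\top x_i+x_i^\top Qx_i=0$ for all $i$.

Since $F$ is positive definite on $E$, the matrix $Q$ of such a pair determines $g$ linearly. Write $g=T(Q)$, and extend $T$ by zero on the Frobenius-orthogonal complement of its domain. Symmetrizing $Q$ preserves $f_{g,Q}$ and does not increase $\|Q\|_F$. It therefore suffices to show that $\|T\|^2\ge k\lambda/(2N)$.

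Consider pairs $a,b\in\mathbb R^q\otimes\mathbb R^D$ satisfying

$$\alpha_i(x_i^\top\otimes I)\,a+\big(x_i^\top\otimes\Gamma(x_i)\big)\,b=0\quad\text{for all }i. \tag{13}$$

They form a space of dimension at least $(2q-r)D\ge kD/2$.

Write $a=(a_j)$ and $b=(b_j)$ with $a_j,b_j\in\mathbb R^D$. Coordinate $\mu$ of (13) says that the pair $g_j=(a_j)_\mu$, $Q_{jl}=(\Gamma_lb_j)_\mu$ is invisible. Therefore

$$a=Bb,\qquad B=\sum_lT_l\otimes\Gamma_l,\qquad T_lv:=T(ve_l^\top).$$

In particular, $b$ ranges over a space of dimension at least $kD/2$.

Put $u_i=x_i/\|x_i\|$. Equations (4) and (13) give $\|(x_i^\top\otimes I)b\|\le\|(u_i^\top\otimes I)a\|$. Hence

$$\lambda\|b\|^2\le\sum_in_i\alpha_i^2\|(x_i^\top\otimes I)b\|^2\le\sum_in_i\|(u_i^\top\otimes I)Bb\|^2.$$

Sum this over an orthonormal basis of the admissible vectors $b$. Using (4),

$$\frac{\lambda kD}2\le\sum_in_i\|(u_i^\top\otimes I)B\|_F^2=D\sum_in_i\|T^*u_i\|_F^2\le DN\|T\|^2.$$

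This proves (12).

**Step 3: Add pairs while controlling the curvature.** Starting from $(0,0)$, we build invisible pairs $(g_t,Q_t)$ for $t=0,\dots,d$, with $Q_t$ symmetric and

$$\|g_t\|^2\ge\frac{tk\lambda}{2N},\qquad\|Q_t\|_F^2\le t,\qquad\|Q_t\|\le2.$$

Given the pair for some $t<d$, let $U_t$ be the span of the eigenvectors of $Q_t$ whose eigenvalues exceed one in absolute value. Let $E$ consist of the vectors in $E_0$ orthogonal to both $U_t$ and $g_t$. This imposes no constraints when $t=0$. It imposes at most $t$ when $t\ge1$, because then $\dim U_t\le t-1$. Thus

$$\dim E\ge p-2(d-1)\ge p-k/4.$$

Take $(g,Q)$ from (12), with its overall sign chosen so that $\operatorname{tr}(Q_tQ)\le0$, and add it to $(g_t,Q_t)$. Orthogonality preserves the first bound, and the choice of sign preserves the second. For the third, $Q_t+Q$ agrees with $Q_t$ on $U_t$ and has norm at most $1+1$ on the invariant subspace $U_t^\perp$.

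**Step 4: Two indistinguishable instances.** Suppose $\|g_d\|\ge24\epsilon$. Rescale $(g_d,Q_d)$ to an invisible pair with $\|g\|=3\epsilon$ and $\|Q\|\le1/4$. Both $f_{g,Q}$ and $-f_{g,Q}$ are realized in $\mathcal F_1$, and they produce identically distributed data. Their gradients are $\pm g/2$, so the mean squared error on one of them is at least $9\epsilon^2/4$. This contradicts accuracy.

Therefore

$$576\,\epsilon^2>\|g_d\|^2\ge\frac{dk\lambda}{2N}\ge\frac{d^2k}{2000\,N\epsilon^2}.$$

Since $d>k/8$, we conclude that $N\ge c\,k^3/\epsilon^4$. ∎

## References

[1] K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii. Quantum circuit learning. *Physical Review A* 98, 032309, 2018.

[2] M. Schuld, V. Bergholm, C. Gogolin, J. Izaac and N. Killoran. Evaluating analytic gradients on quantum hardware. *Physical Review A* 99, 032331, 2019.

[3] L. M. Nguyen, S. Mukherjee and D. T. Phan. Breaking the shot-noise barrier: Cached recycled variance-reduced gradients for quantum optimization. arXiv:2609.38800, 2026.

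[4] D. Wierichs, J. Izaac, C. Wang and C. Y.-Y. Lin. General parameter-shift rules for quantum gradients. *Quantum* 6, 677, 2022.

[5] D. O. Theis. Optimality of finite-support parameter shift rules for derivatives of variational quantum circuits. arXiv:2112.14669.

[6] A. Mari, T. R. Bromley and N. Killoran. Estimating the gradient and higher-order derivatives on quantum hardware. *Physical Review A* 103, 012405, 2021.

[7] T. Hubregtsen, F. Wilde, S. Qasim and J. Eisert. Single-component gradient rules for variational quantum algorithms. *Quantum Science and Technology* 7, 2022.

[8] A. Harrow and J. Napp. Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms. arXiv:1901.05374.

[9] B. Coyle, S. Raj, V. Umathe, E. A. Cherrat and E. Kashefi. Adaptive directional gradients for parameterised quantum circuits. arXiv:2606.09734, 2026.

[10] B. Li, C. Thapa, T. Alpcan and U. Parampalli. When cheap gradients fail: The measurement cost of attacking quantum classifiers. arXiv:2607.11095, 2026.

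[11] A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332.

[12] H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

[13] D. Lengyel, P. Parpas, N. Kantas and N. R. Jennings. Curvature aligned simplex gradient: Principled sample set construction for numerical differentiation. arXiv:2310.12712.

[14] E. Ballico and A. Bernardi. Tensor ranks on tangent developable of Segre varieties, arXiv:1210.7976; and A uniqueness result on the decompositions of a bi-homogeneous polynomial, *Linear and Multilinear Algebra* 65, 2017.

[15] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications* 30, 2008.

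[16] V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra and its Applications* 52/53, 1983.

[17] J. M. Landsberg and G. Ottaviani. New lower bounds for the border rank of matrix multiplication. *Theory of Computing* 11, 2015.

[18] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*, Section 3.3. Cambridge University Press, 1991.

[19] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields* 130, 2004.

[20] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
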